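# The Price of Confidence in Comparison-Based Optimization: Polynomial in 1/δ or Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How many comparisons of function values are needed to return one point with $\|\nabla f\|\le\varepsilon$ with probability $1-\delta$? We study this question for non-convex $(L_0,L_1)$-smooth functions on $\mathbb R^d$ with initial gap $\Delta$ and known problem parameters. Let $T=\Delta L_0/\varepsilon^2+\Delta L_1/\varepsilon$.

We give a method that needs $(T\log(T/\delta))^{O(d)}$ comparisons, times a factor quadratic in the noise level, under symmetric unimodal heavy-tailed noise. Its dependence on $\delta$ is thus polylogarithmic in every fixed dimension. We then prove that the exponential dependence on $d$ cannot be removed. For $d\ge2$, $\delta<1/4$ and $T$ above an absolute constant, every method needs $\min\{T/\delta,\,T^d\}^{\Omega(1)}$ comparisons, even if they are exact. Finally, noise with a known bound on its density allows a cost polynomial in $d$ and $\log(1/\delta)$. Noisy comparisons can therefore be exponentially more powerful than exact ones.

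## 1 Introduction

When a model is tuned from human or automated preferences, a run is expensive and only one final model is kept. It is natural to ask that this model be good with high probability, at a cost logarithmic in the inverse failure probability. The paper [CompSGD] pursues this goal for comparison-based methods under generalized smoothness and heavy-tailed noise. Its guarantee concerns the average gradient norm along the trajectory. We study the guarantee for the point that is actually returned. We state the problem (§1.1), discuss related works (§1.2) and list our results (§1.3).

### 1.1 Problem statement

We minimize $f:\mathbb R^d\to\mathbb R$, starting from $x=0$, with a **comparison oracle**

$$\phi(x,y)=\operatorname{sign}\big(f(x)-f(y)+\zeta\big).\tag{1}$$

The noise $\zeta$ is drawn afresh at each call, and $\zeta=0$ gives exact comparisons. A method may be randomized and adaptive, and may query and return arbitrary points. After at most $N$ calls it must return $\hat x$ with

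$$\mathbb P\big(\|\nabla f(\hat x)\|>\varepsilon\big)\le\delta.\tag{2}$$

All norms are Euclidean.

**Trajectory versus output.** A small average gradient norm implies (2) for a random iterate through Markov's inequality, at a cost polynomial in $1/\delta$. With gradients or function values, one avoids this cost by estimating the gradient norms of a few candidates (Ghadimi & Lan, 2013). Exact comparisons do not allow such estimates, since they are unchanged when $f$ is composed with an increasing function. This alone does not rule out a logarithmic cost, because a method need not validate its output to satisfy (2).

**Parameters.** We use

$$h=\Big(L_1+\frac{L_0}{\varepsilon}\Big)^{-1},\qquad T=\frac{\Delta}{\varepsilon h},\qquad \bar\sigma=\frac{\sigma}{\varepsilon h},$$

where $\sigma$ is the noise scale. Up to constants, $h$ and $T$ are the stepsize and the iteration count of normalized gradient descent. Throughout, $T\ge1$ and $\delta<1/4$. The letters $c,C$ denote positive absolute constants.

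### 1.2 Related works

**Comparison-based methods.** The three points method (Bergou et al., 2020) uses $O(d/\varepsilon^2)$ exact comparisons. El Bakkali et al. (2026) treat noisy comparisons. MajorityVote-CompSGD [CompSGD] bounds the average gradient norm with high probability after $\tilde O(Td^{3/2}(1+d^3\bar\sigma^2))$ comparisons, under symmetric unimodal noise. Wang et al. (2026) accelerate under a Lipschitz Hessian. They stress that their method only visits a stationary point, since stationarity cannot in general be tested by comparisons.

**Noise as information.** Smooth preference probabilities reveal value differences when the link function is known (Chayti et al., 2026). When it is unknown, they reveal the gradient up to a fixed factor (Chen et al., 2026). The latter work obtains an $O(d^2\varepsilon^{-6})$ bound in expectation under standard smoothness.

**Fixed dimension and lower bounds.** Trapping methods find stationary points by querying nets in shrinking regions (Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023). They rely on function values. The $\Omega(\varepsilon^{-2})$ lower bound of Carmon et al. (2020) is now known for every $d\ge7$ (Zhou et al., 2026). These lower bounds concern constant failure probability.

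### 1.3 Contributions

**Polylogarithmic confidence.** Ruler-CompSearch achieves (2) with $(1+\bar\sigma^2)(T\log(T/\delta))^{O(d)}$ comparisons, for any fixed order of the bounded noise moment (Theorem 1).

**Lower bound.** Every method that works with exact comparisons pays either polynomially in $1/\delta$ or exponentially in $d$ (Theorem 2). In the parameter range of Corollary 1, the optimal number of comparisons satisfies

$$\ln N^*=\Theta\big(\min\{\ln(T/\delta),\ d\ln T\}\big).$$

**Exponential gain from noise.** Under a known bound on the noise density, VerifiedVote-CompSGD achieves (2) with $d^2$ and polylogarithmic dependence on $1/\delta$ (Theorem 3). At a fixed accuracy and $\delta=2^{-d}$, exact comparisons need $2^{\Omega(d)}$ calls, while comparisons with Gaussian noise of level $\bar\sigma=1$ need $O(d^4)$ (Corollary 2).

## 2 High probability bounds for the returned point

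We give the assumptions (§2.1), the method for fixed dimension (§2.2), the lower bound (§2.3) and the method with polynomial dependence on $d$ (§2.4). We combine them in §2.5.

### 2.1 Assumptions

**Assumption 1** (Initial gap). *$f(0)-\inf f\le\Delta$.*

**Assumption 2** ($(L_0,L_1)$-smoothness). *$f$ is continuously differentiable and, for constants $L_0,L_1\ge0$ that are not both zero,*
$$\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f(u)\|\Big)\|x-y\|.$$

**Assumption 3** (Vote margin). *Given $(x,y)$, the answer $\phi(x,y)\in\{-1,0,1\}$ is independent of the past. There are $\beta\in(0,1]$ and $\sigma\ge0$ such that, whenever $D=f(x)-f(y)\ne0$,*
$$\operatorname{sign}(D)\,\mathbb E\phi(x,y)\ge\beta\min\{1,|D|/\sigma\}.$$

Exact comparisons satisfy Assumption 3 for all $\beta$ and $\sigma$. It also covers the following heavy-tailed models.

**Lemma 1** (Vote Margin Lemma). *Let $\mathbb E|\zeta|^\kappa\le\sigma^\kappa$ in (1), with $\kappa\in(0,2]$. Assumption 3 holds*

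1. *with $\beta=\kappa/7$, if $\zeta$ is symmetric and unimodal, with a law that may depend on $(x,y)$;*
2. *with $\beta=\kappa^2/40$, if $\zeta=\xi-\xi'$ for i.i.d. $\xi,\xi'$ of any law.*

The proof is in Appendix A.2. Case 1 is the independent-noise model of MajorityVote-CompSGD. The next assumption is used only in Theorem 3(b).

**Assumption 4** (Calibrated noise). *$\sigma>0$ and $|\mathbb E\phi(x,y)|\le\rho|f(x)-f(y)|/\sigma$ for a known $\rho\ge1$.*

It holds if $\zeta$ is symmetric with density at most $\rho/(2\sigma)$. Gaussian noise $\mathcal N(0,\sigma^2)$ has $\rho=1$. Exact comparisons violate it.

**Units.** We replace $f(x)$ by $f(hx)/(\varepsilon h)$. Then $\varepsilon=1$, $L_0+L_1=1$, $\Delta=T$ and $\sigma=\bar\sigma$. All algorithms and proofs use these units. On the set $\{f\le f(0)+1\}$ we have $\|\nabla f\|\le G$, where $G=8T$ in general and $G=2\sqrt T$ if $L_1=0$ (Appendix A.1).

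### 2.2 Ruler-CompSearch: polylogarithmic confidence in fixed dimension

The method keeps a point $x$ and the best point $y$ of a net of radius $W$ around $x$. It shrinks $W$ while trying to keep the unobservable drop $f(x)-f(y)$ small.

At first it splits the drop into two parts and keeps a random one, which halves it in expectation. This can fail when a finer net finds a point below the whole coarser net. In that case a short segment, from the new point to a nearby coarse net point, crosses all the newly found values. We call such a segment a *ruler*. Since $\|\nabla f\|\le G$, the visible length of a ruler bounds the invisible drop. From then on, the method keeps the part with the shorter ruler.

Set
$$n=\lceil\log_2(24T/\delta)\rceil,\qquad \eta=\frac1{50nG},\qquad \tau=\frac1{400n^2}.$$
We use three subroutines.

- A *decision* is a majority vote on a pair. We write $u\preceq v$ if it declares $u$ the lower point. The number of votes is fixed in Appendix A.3.
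- $\mathcal N(x,W)$ is an $\eta W$-net of the ball $B(x,W)$. It lies in the ball, contains $x$ and has at most $(3/\eta)^d$ points. $\mathrm{Best}(x,W)$ is the winner of a balanced knockout tournament on this net.
- To *cut* an oriented segment $(a,b)$ at a point $u$, start from $p=a$, $q=b$. While $\|p-q\|>\tau/G$, let $m=(p+q)/2$, and set $p=m$ if $u\preceq m$ and $q=m$ otherwise. The upper piece is $(a,p)$ and the lower piece is $(p,b)$.

---

**Algorithm 1** Ruler-CompSearch

1. Set $x=0$, $W=3^n/2$, $y=\mathrm{Best}(x,W)$, $\Gamma=\emptyset$.
2. **Random phase.** While $W>1/2$ and $\Gamma=\emptyset$:
   - Set $x_0=x$ and $x_i=\mathrm{Best}(x_{i-1},W/3)$ for $i=1,2,3$.
   - If $y\preceq x_2$, draw $i\in\{1,2\}$ uniformly.
   - Otherwise set $i=3$ and $\Gamma=\{(z,x_3)\}$, where $z\in\mathcal N(x,W)$ is nearest to $x_3$.
   - Set $(x,y,W)\leftarrow(x_{i-1},x_i,W/3)$.
3. **Ruler phase.** While $W>1/2$:
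   - Set $x_0=x$ and $x_i=\mathrm{Best}(x_{i-1},W/2)$ for $i=1,2$.
   - Add the segment $(z,x_2)$ to $\Gamma$, where $z\in\mathcal N(x,W)$ is nearest to $x_2$.
   - Cut every segment of $\Gamma$ at $x_1$. Let $\Gamma_1$ be the upper pieces and $\Gamma_2$ the lower pieces.
   - Choose $i$ so that $\Gamma_i$ has the smaller total length. Set $(x,y,W,\Gamma)\leftarrow(x_{i-1},x_i,W/2,\Gamma_i)$.

**Output:** $x$.

---

**Theorem 1** (Complexity of Ruler-CompSearch). *Under Assumptions 1–3, for every $d\ge1$, Algorithm 1 satisfies (2) with*
$$N\le C\beta^{-2}(1+\bar\sigma^2)\,n^{9}\,(300\,nG)^d,\qquad n=\lceil\log_2(24T/\delta)\rceil.$$
*Here $G=8T$, or $G=2\sqrt T$ if $L_1=0$.*

The proof is in Appendix A.3.

### 2.3 Lower bound for exact comparisons

**Theorem 2** (Price of confidence). *There is an absolute constant $C_0$ with the following property. Let $d\ge2$, and let $\lambda\ge16$ be an integer with $C_0\lambda^8\le T$. Suppose a method makes at most $N$ exact comparisons and satisfies (2) for every $f$ obeying Assumptions 1 and 2. Then*

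$$N+2>\min\left\{\Big(\frac{T}{C_0\lambda^8\delta}\Big)^{1-1/\lambda},\ \frac14\Big(\frac\lambda8\Big)^{d-1}\right\}.\tag{3}$$

The proof is in Appendix A.4. The theorem includes the cases $L_0=0$ and $L_1=0$. If $T\ge16^8C_0$ and $\ln(1/\delta)\le T^{1/8}$, the largest admissible $\lambda$ gives
$$N+2\ge c\min\{1/\delta,\ (cT)^{(d-1)/8}\}.$$

**Technical novelty.** We take $f=\Phi\circ g$, where $g$ is hard to descend and the increasing function $\Phi$ is steep on one window of values. Comparisons carry no information about the window. To avoid it with probability $1-\delta$, a method must be able to descend through about $1/\delta$ windows.

For $\Phi\circ g$ to be smooth, $\|\nabla g\|$ must be bounded independently of this depth. Our $g$ borrows a clock coordinate, a recursive partition of time and hidden platforms from Zhou et al. (2026). Their channel has depth $S$ and width about $\sqrt S$, so its gradients grow with $S$. We build a channel of infinite depth whose gradient norm stays between $c$ and $C\lambda^4$ on the whole space.

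### 2.4 VerifiedVote-CompSGD: polynomial dependence on the dimension

This method sums majority votes over random directions, as in sign-based direction estimation (Tao et al., 2024). It then verifies the step by one more vote. Set
$$\gamma=\frac1{100},\qquad M=\lceil C\beta^{-2}(1+d\bar\sigma^2)\rceil,\qquad b_0=\frac{\beta}{500(1+\bar\sigma)},\qquad V=\lceil32b_0^{-2}\ln(1/\nu)\rceil.$$

---

**Algorithm 2** VerifiedVote-CompSGD, one iteration at $x$

1. Draw $e_1,\dots,e_{576d}$ independently and uniformly from the unit sphere.
2. Let $s_i$ be the sign of the sum of $M$ answers $\phi(x+\gamma e_i,x-\gamma e_i)$.
3. Set $u=\sum_is_ie_i$ and $x'=x-\gamma u/\|u\|$. If $u=0$, use any unit vector.
4. Move to $x'$ if the mean of $V$ answers $\phi(x,x')$ is at least $b_0/2$. Otherwise stay at $x$.

---

**Theorem 3** (Complexity of VerifiedVote-CompSGD). *Let $d\ge2$ and let Assumptions 1–3 hold.*

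***(a) Random output.*** *With $\nu=\delta/100$, a uniformly random one of the first $\lceil1600T/\delta\rceil$ iterates satisfies (2), and*
$$N=O\Big(\frac{T}{\beta^2\delta}\Big[d(1+d\bar\sigma^2)+(1+\bar\sigma^2)\ln\frac1\delta\Big]\Big).$$

***(b) Calibrated noise.*** *Let Assumption 4 hold as well. Set $A=1+\lfloor4\rho T/(b_0\bar\sigma)\rfloor$, $S=\lceil\log_4(2A/\delta)\rceil$ and $\nu=\delta/(2AS)$. Stop after $S$ consecutive rejections or after $AS$ iterations. The last iterate satisfies (2), and*
$$N=O\Big(\beta^{-3}\rho\,T(1+1/\bar\sigma)\,d(1+d\bar\sigma^2)\ln^2(A/\delta)\Big).$$

The proof is in Appendix A.5.

### 2.5 Discussion

Let $N^*$ be the least $N$ for which some method satisfies (2) for all functions and oracles obeying Assumptions 1–3.

**Corollary 1** (Optimal complexity up to a polynomial). *Fix $\beta$. Let $T$ be large enough, $e^{-T}\le\delta<1/4$, $2\le d\le T/\delta$ and $\bar\sigma\le T$. Then*
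$$\ln N^*=\Theta\big(\min\{\ln(T/\delta),\ d\ln T\}\big).$$

*Proof.* Theorem 1 gives $N^*\le T^{O(d)}$, since $n=O(T)$. Theorem 3(a) gives $N^*\le(T/\delta)^{O(1)}$. With $\lambda=\lfloor T^{1/16}\rfloor$, the right side of (3) is at least $\min\{(T/\delta)^{1/5},T^{d/40}\}$. ∎

**Corollary 2** (Noise helps exponentially). *Let $T=16^8C_0$, $d\ge6$ and $\delta=2^{-d}$. Exact comparisons require $N>2^{d/2}-2$. Comparisons with Gaussian noise of level $\bar\sigma=1$ allow $N=O(d^4)$.*

*Proof.* Apply Theorem 2 with $\lambda=16$, and Theorem 3(b) with $\beta=2/7$ and $\rho=1$. ∎

**Relation to MajorityVote-CompSGD.** Theorem 2 does not contradict the trajectory bound of [CompSGD]. It shows that no output rule can turn that bound into (2) at a cost polynomial in $d$, $T$ and $\log(1/\delta)$, because that noise model includes $\zeta=0$. Assumption 4 removes the obstruction. For $\bar\sigma\ge1$ and constant $\beta,\rho$, Theorem 3(b) also lowers the factor $d^{9/2}$ to $d^2$.

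**What remains open.** For $L_1=0$, the exponent of $T$ is $(d-1)/8$ in our lower bound and $d/2$ in our upper bound. We do not know the right constant, or whether the power of $\log(1/\delta)$ must grow with $d$. The lower bound has no factor depending on $\sigma$. We do not treat Lipschitz noise, whose scale grows with $\|x-y\|$.

## A Theoretical details and proofs

We use Hoeffding's inequality in the following form. The mean of $V$ independent variables in $[-1,1]$ deviates from its expectation by at least $s$ in a given direction with probability at most $e^{-Vs^2/2}$.

### A.1 $(L_0,L_1)$-smoothness

**Lemma 2** (Local smoothness). *Let $v=\nabla f(x)$ and $0\le r\le1/2$.*

1. *If $\|u\|\le r$, then $\|\nabla f(x+u)-v\|\le2r\max\{1,\|v\|\}$.*
2. *If $\|v\|\ge1$, then $f(x-rv/\|v\|)\le f(x)-r(1-r)\|v\|$.*
3. *The function $F=\min\{f,f(0)+1\}$ is $G$-Lipschitz.*

*Proof.* Let $w$ be the maximum of $\|\nabla f(x+u)-v\|$ over $\|u\|\le r$. Since $L_0+L_1=1$, Assumption 2 gives $w\le r(\max\{1,\|v\|\}+w)$. This proves part 1. Part 2 follows by integrating along the segment.

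Now let $f(x)\le f(0)+1$. Part 2 with $r=1/2$ gives $\|v\|\le\max\{1,4(T+1)\}\le8T$. If $L_1=0$, then $f$ is $1$-smooth, so $\|v\|^2\le2(T+1)\le4T$. Along any segment, the derivative of $F$ is almost everywhere either zero or the derivative of $f$ at such a point. This proves part 3. ∎

### A.2 Proof of Vote Margin Lemma 1

We may assume $\sigma>0$ and $D>0$. In both cases $\zeta$ is symmetric, so $\mathbb E\phi=\mathbb P(-D<\zeta\le D)$. By Markov's inequality,
$$\mathbb P(|\zeta|\le e\sigma)\ge p:=1-e^{-\kappa}\ge0.43\kappa.$$

In case 1, $t\mapsto\mathbb P(|\zeta|\le t)$ is concave and continuous on $(0,\infty)$. Hence $\mathbb E\phi\ge p\min\{1,D/(e\sigma)\}$, which gives $\beta=\kappa/7$.

In case 2, some interval of length $2e\sigma$ contains $\xi$ with probability at least $p$. Cover it by $k\le2e\sigma/D+1$ disjoint half-open intervals of length $D$. By Cauchy–Schwarz, $\xi$ and $\xi'$ fall in the same one with probability at least $p^2/k$. This gives $\beta=\kappa^2/40$. The argument is a weak form of the inequality of Alon & Yuster (1995). ∎

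### A.3 Proof of Ruler-CompSearch Complexity Theorem 1

**Cost.** Suppose the random phase makes $k\le n$ steps. Then the ruler phase starts from $W=3^{n-k}/2$ and makes at most $2(n-k)\le2n-2$ steps. So there are at most $2n$ steps in total, $\Gamma$ has at most $2n-1$ segments, and the final $W$ lies in $(1/4,1/2]$. Each cut takes $O(n)$ decisions, since $G\le2^n$. The number of decisions is therefore at most
$$Q=O\big(n(3/\eta)^d+n^3\big).$$

Let $\tau'=\tau/\lceil d\log_2(3/\eta)\rceil$, so that $1/\tau'=O(dn^3)$. Call a decision $u\preceq v$ *sound* if $f(u)\le f(v)+\tau'$. Use
$$\big\lceil2\beta^{-2}\max\{1,\bar\sigma/\tau'\}^2\ln(2Q/\delta)\big\rceil=O\big(\beta^{-2}(1+\bar\sigma^2)d^3n^7\big)$$
votes per decision. By Assumption 3 and Hoeffding's inequality, all decisions are sound with probability at least $1-\delta/2$. Since $3/\eta=150nG$ and $d^3=O(2^d)$, the total cost is as claimed.

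We analyze the run in which every unsound decision is corrected. It agrees with the real run with probability at least $1-\delta/2$. Let $F$ be as in Lemma 2. In the corrected run, $u\preceq v$ implies $F(u)\le F(v)+\tau$, and
$$F(\mathrm{Best}(x,W))\le F(z)+\tau\quad\text{for all }z\in\mathcal N(x,W).\tag{4}$$
Every state has $y=\mathrm{Best}(x,W)$. Its *drop* is $D=F(x)-F(y)\ge-\tau$.

**A bad output has a large drop.** By (4), each step raises $F(x)$ by at most $2\tau$. So the output has $F(x)<f(0)+1$, and hence $F(x)=f(x)$. Suppose $\|\nabla f(x)\|>1$. By Lemma 2, some point of $B(x,W)$ is lower than $x$ by at least $W(1-W)\ge3/16$. A net point lies within $\eta W$ of it, so (4) gives
$$D\ge3/16-G\eta/2-\tau\ge0.175.\tag{5}$$

**Random phase.** Let $E_k=(D+\tau-2k\tau)_+$ after $k$ steps if $\Gamma$ is still empty, and $E_k=0$ otherwise.

Consider step $k+1$ and suppose $y\preceq x_2$. The two candidate drops satisfy
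$$D_1+D_2=F(x)-F(x_2)\le D+\tau.$$
For $a,b,s\ge0$ we have $(a-s)_++(b-s)_+\le(a+b-s)_+$. Apply this with $a=D_1+\tau$, $b=D_2+\tau$ and $s=2(k+1)\tau$. It shows that the two candidate values of $E_{k+1}$ sum to at most $E_k$. The choice between them is a fresh fair coin, so
$$\mathbb EE_n\le2^{-n}(T+\tau)\le2^{1-n}T.$$
If $\Gamma$ stays empty and (5) holds, then $E_n>1/6$. This has probability at most $12T2^{-n}\le\delta/2$.

**Ruler phase.** We show that (5) is impossible once $\Gamma\neq\emptyset$. An interval $[s,t]$ with $s>t$ is understood to be empty. A segment $(a,b)$ *covers* the values $[F(b),F(a)]$. Let $U$ be the Lebesgue measure of the part of $[F(y),F(x)]$ not covered by $\Gamma$, and let $|\Gamma|$ be the total length of $\Gamma$. Since $F$ is $G$-Lipschitz,
$$D\le U+G|\Gamma|.\tag{6}$$

When $\Gamma$ is created, $F(z)\ge F(y)-\tau\ge F(x_2)-2\tau$. So the new state has $U\le2\tau$ and $|\Gamma|/W\le3\eta$.

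Consider one step of the ruler phase. Since $x_2\in B(x,W)$, the added segment has length at most $\eta W$. We keep at most half of the total length and halve $W$. So $|\Gamma|/W$ grows by at most $\eta$.

The added segment covers $[F(x_2),F(y)-\tau]$ by (4). Hence at most $U+\tau$ of $[F(x_2),F(x)]$ is uncovered. Put $\ell=F(x_1)$. By (4), $F(x_2)-\tau\le\ell\le F(x)+\tau$. So before cutting, each of the intervals $[\ell,F(x)]$ and $[F(x_2),\ell]$ has uncovered measure at most $U+2\tau$.

When the cut of $(a,b)$ ends, the following hold:

- $p=a$ or $F(p)\ge\ell-\tau$;
- $q=b$ or $F(q)\le\ell+\tau$;
- $F(p)\le F(q)+\tau$.

Therefore
$$\min\{F(a),\ell\}-\tau\le F(p)\le\max\{F(b),\ell\}+2\tau.$$
Thus the upper piece covers all values above $\ell$ that $(a,b)$ covered, up to measure $2\tau$. The same holds for the lower piece and the values below $\ell$. So $U$ grows by at most $2\tau+2\tau(2n-1)=4n\tau$ per step.

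At the end, $U\le10n^2\tau=0.025$ and $G|\Gamma|\le3n\eta GW\le0.03$. By (6), $D\le0.055$, which contradicts (5). The total failure probability is at most $\delta$. ∎

### A.4 Proof of Price of Confidence Theorem 2

**The hard function.** Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$ and call $t$ the time. Let $s(u)=10u^3-15u^4+6u^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$. For $0\le u\le1/2$ we have $s(u)\le10u^3\le30u^2(1-u)^2=s'(u)$. By symmetry, $\psi(u)=s(2u-1)$ satisfies
$$\psi'\ge\min\{\psi,1-\psi\}.\tag{7}$$

A *wall* with centre $c\in\mathbb R^{d-1}$, radius $r$ and height $H\ge0$ is the function $H\psi(\|z-c\|/r)$. It vanishes on $B(c,r/2)$ and equals $H$ outside its ball $B(c,r)$. At each time there is a sequence of walls with nested balls, and we define
$$g(t,z)=-t+\sum_iH_i(t)\,\psi\big(\|z-c_i(t)\|/r_i(t)\big).\tag{8}$$

The innermost wall is *active*, and its height grows at rate $2$. The other walls are *frozen*. To *freeze* part of the active wall means to split it into a frozen wall and an active wall with the same centre and radius. This takes no time and does not change (8).

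There are three timed operations. Each interpolates between its initial and final parameters with the profile $s$.

- RESIZE changes the radius of the active wall.
- MOVE changes its centre along a straight line.
- MERGE transfers the height of the innermost frozen wall to the active wall, in addition to its usual growth. The emptied wall is then removed.

We define blocks $\mathcal B_j$ recursively. Block $\mathcal B_j$ starts with active radius $\lambda^j$ and ends with active radius $\lambda^{j-1}$. Block $\mathcal B_0$ is a single RESIZE of duration $\lambda^2$. For $j\ge1$, let $c$ be the centre at the start of the block.

1. Freeze all but $\lambda^j$ of the active height. RESIZE to $\lambda^{j-1}$. Run $\mathcal B_{j-1}$.
2. Repeat $\lambda-2$ times: MOVE to $c+\omega$, RESIZE to $\lambda^{j-1}$, and run $\mathcal B_{j-1}$.
3. MOVE to $c+\omega$, RESIZE to $\lambda^{j-1}$, and MERGE.

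Every MOVE uses a fresh independent $\omega$, uniform in $B(0,\lambda^j/4)$. The $2\lambda$ operations listed here have *level* $j$, and each lasts $\lambda^j/2$. By induction, $\mathcal B_j$ lasts $(\lambda-1)\lambda^{j+1}+\lambda^{j+1}=\lambda^{j+2}$. For $j\ge1$ it contains at least $(\lambda-1)^j$ moves.

Start one copy of $\mathcal B_0$ at time $0$ with centre $0$. Regard it as the first sub-block of a $\mathcal B_1$, that block as the first sub-block of a $\mathcal B_2$, and so on. These *central* blocks exhaust the time axis in both directions. The central $\mathcal B_j$ starts with active height $2\lambda^{j+1}$, so the definition is consistent. The sum (8) is locally finite, and $g(0)=0$. Only the centres are random. The schedule, the radii and the heights are deterministic.

**Lemma 3** (Regularity). *For absolute constants $0<c_1\le1\le C_1$, every realization of $g$ is $C^2$ and satisfies everywhere*
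$$c_1\le\|\nabla g\|\le C_1\lambda^4,\qquad\|\nabla^2g\|\le C_1\lambda^5.$$

*Proof.* Since $s'$ and $s''$ vanish at $0$ and $1$, consecutive operations join in a $C^2$ way.

*Geometry.* After the opening RESIZE of $\mathcal B_j$, $j\ge1$, the balls of all walls inside its frozen wall lie in $B(c,\lambda^j/4+\lambda^{j-1})\subset B(c,\lambda^j/2)$. This follows by induction on $j$ and convexity. Hence the annuli on which different walls have nonzero slope are disjoint. The only exception is an opening RESIZE, during which the active wall is concentric with the innermost frozen wall. So at most two walls have nonzero slope at any point, and their $z$-gradients point the same way.

*Sizes.* The total height inside the frozen wall of $\mathcal B_j$ starts at $\lambda^j$. Until the final MERGE it grows at rate $2$, so it stays below $3\lambda^{j+2}$. Apply this also to the parent block. It shows that all walls of $\mathcal B_j$ together have height at most $3\lambda^{j+3}$. We obtain the following bounds.

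- A frozen wall has $H/r\le3\lambda^3$.
- The active wall has $1\le H/r\le3\lambda^4$.
- During a MERGE of level $j$, the active wall has $r=\lambda^{j-1}$ and $H\ge2(\lambda-1)\lambda^{j+1}$, so $H/r\ge\lambda^3$. The transfer rate $\mu$ satisfies $0\le\mu\le12\lambda^3$ and $|\mu'|\le C\lambda^3$. At other times we put $\mu=0$.
- All radii are at least $1/\lambda$. The first two time derivatives of all centres and radii are at most $C$.

The upper bounds of the lemma follow by the chain rule.

*Lower bound.* Let $\psi_a$ and $\psi_f$ be the values of $\psi$ for the active wall and the innermost frozen wall. Put $P=H\psi_a'/r$ for the active wall. The geometry gives $\|\nabla_zg\|\ge P$ and $\psi_a\ge\psi_f$. Moreover,
$$\partial_tg=-1+2\psi_a+\mu(\psi_a-\psi_f)+E,\qquad|E|\le CP,$$
where $E$ comes from the change of the active centre and radius.

If $\psi_a\le1/2$, then (7) gives $\psi_a\le Pr/H$. So $(2+\mu)\psi_a\le14P$ and $\partial_tg\le-1+CP$. If $\psi_a\ge1/2$, then $1-\psi_a\le P$, so $\partial_tg\ge1-CP$. In both cases $\|\nabla g\|\ge\max\{P,1-CP\}\ge c_1$. ∎

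**Lemma 4** (Slow descent). *Let $J\ge1$, $N+2\le(\lambda-1)^J$ and $N+2\le\frac14(\lambda/8)^{d-1}$. Any method that makes $N$ exact comparisons of $g$ returns a point with $g\ge-\lambda^{J+2}$ with probability at least $1/2$.*

*Proof.* Number the moves in time order. Move $k$ starts at time $t_k>0$, uses the vector $\omega_k$ and ends at a point $p_k$. The *index* of the active wall is the number of moves begun so far. A frozen wall keeps the index it had when it was frozen. Indices do not decrease from outer to inner walls. A wall of index $k$ is determined by $\omega_1,\dots,\omega_k$.

*Hiding.* Fix $(t,z)$ and a wall of index $k\ge2$ present at time $t$. We claim that
$$\mathbb P\big(z\text{ lies in the ball of this wall}\mid\omega_1,\dots,\omega_{k-2}\big)\le(8/\lambda)^{d-1}.\tag{9}$$
Suppose the centre equals $\alpha\omega_i$ plus a function of the other vectors, where $i\in\{k-1,k\}$ and $\omega_i$ is uniform in a ball of radius $R$. Comparing volumes bounds the probability by $(r/(\alpha R))^{d-1}$. Let $j$ be the level of move $k$. There are three cases.

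- The move has ended. Then the centre is $p_k$ and $r\le\lambda^{j-1}$. Take $i=k$, $\alpha=1$ and $R=\lambda^j/4$.
- The centre is $(1-\theta)p_{k-1}+\theta p_k$ with $\theta\ge1/2$, during the move. Then $r=\lambda^{j-2}$. Take $i=k$ and $\alpha=\theta$.
- The same holds with $\theta<1/2$. Take $i=k-1$. Then $\alpha$ is $1-\theta$ or $1$, the latter when $p_{k-1}$ is the centre of the current block. Move $k-1$ has level at least $j-1$: for $j\ge2$ it is the last move of the preceding sub-block, and for $j=1$ there is nothing to check. So $R\ge\lambda^{j-1}/4$.

In each case $r/(\alpha R)\le8/\lambda$, which proves (9).

*Truncation.* Let $g_q$ be (8) with $\psi$ replaced by $1$ in all walls of index greater than $q$. It is determined by $\omega_1,\dots,\omega_q$. We claim that $g_q\ge-t_{q+1}$. For $t\le t_{q+1}$ this is clear. After time $t_{q+1}$, no wall of index at most $q$ is created or grows. So the remaining walls have total height at least $2(t-t_{q+1})$, and $g_q\ge-t+2(t-t_{q+1})\ge-t_{q+1}$.

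*Coupling.* Consider an ideal run in which comparison $q$ is answered according to $g_q$. Treat the output as query $N+1$. The points of query $q$ depend only on $\omega_1,\dots,\omega_{q-1}$ and the method's own randomness. By nesting, $g$ and $g_q$ can differ at such a point only if it lies in the ball of the outermost wall of index at least $q+1$.

By (9) and a union bound, with probability at least $1-(2N+1)(8/\lambda)^{d-1}\ge1/2$ this never happens. Then the ideal and real runs coincide, and
$$g(\hat x)=g_{N+1}(\hat x)\ge-t_{N+2}.$$
The central block $\mathcal B_J$ contains at least $N+2$ moves and ends before time $\lambda^{J+2}$. So $t_{N+2}\le\lambda^{J+2}$. ∎

**Hiding a steep window.** Put
$$B=\frac{16C_1^2\lambda^5}{c_1},\qquad w=\frac{c_1T}{16B},\qquad C_0=\frac{512C_1^2}{c_1^2}.$$
Then $w=2T/(C_0\lambda^5)\ge\lambda^3$. For $a\in\mathbb R$, define $\Phi_a$ and $f_a$ by
$$\Phi_a(0)=0,\qquad\Phi_a'(u)=\frac1{\cosh((u-a)/w)}+\frac1{1+e^{-u/w}},\qquad f_a(x)=\frac{4B}{c_1}\,\Phi_a\big(g(x/B)\big).$$
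The function $\Phi_a$ has the following properties:

- $0<\Phi_a'\le2$ and $|\Phi_a''|\le\Phi_a'/w$;
- $\Phi_a'\ge1/2$ on $[a-w,a+w]\cup[0,\infty)$;
- $\int_{-\infty}^0\Phi_a'\le(\pi+\ln2)w\le4w$.

The last property gives $f_a(0)-\inf f_a\le16Bw/c_1=T$, which is Assumption 1. By Lemma 3, $\|\nabla f_a\|\ge4\Phi_a'$ and
$$\|\nabla^2f_a\|\le\frac{4\Phi_a'}{c_1B}\Big(C_1\lambda^5+\frac{C_1^2\lambda^8}{w}\Big)\le\frac{\Phi_a'}2\le\min\{1,\|\nabla f_a\|\}.$$
Since $L_0+L_1=1$, the right side is at most $L_0+L_1\|\nabla f_a\|$. Integration gives Assumption 2.

Let $J$ be the largest integer with $\lambda^{J+2}\le w/(2\delta)$. Then $J\ge1$ and $\lambda^J>T/(C_0\lambda^8\delta)$. Also $\lambda-1\ge\lambda^{1-1/\lambda}$. So if (3) fails, Lemma 4 applies.

Cover $[-\lambda^{J+2},0]$ by $I\le\frac1{4\delta}+1<\frac1{2\delta}$ windows $[a-w,a+w]$. Comparisons of $f_a$ are comparisons of $g(\cdot/B)$, so the joint law of $g$ and the output $\hat x$ does not depend on $a$. By Lemma 4, for one of the windows,
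$$\mathbb P\big(g(\hat x/B)\in[a-w,a+w]\cup[0,\infty)\big)\ge\frac1{2I}>\delta.$$
On this event $\|\nabla f_a(\hat x)\|\ge2$. Hence some realization of $f_a$ violates (2). ∎

### A.5 Proof of VerifiedVote-CompSGD Complexity Theorem 3

**Lemma 5** (Good proposals). *Let $v=\nabla f(x)$ and $\|v\|>1$. With probability at least $3/4$, the proposal satisfies $f(x)-f(x')\ge\gamma\|v\|/5$.*

*Proof.* Write
$$f(x+\gamma e)-f(x-\gamma e)=2\gamma\langle v,e\rangle+\gamma R(e).$$
The function $R$ is odd. By Lemma 2, $\|\nabla R\|\le\|v\|/25$ on the unit ball. As in two-point gradient estimation (Shamir, 2017), we use concentration on the sphere. The Poincaré inequality $\operatorname{Var}R\le\mathbb E\|\nabla R\|^2/(d-1)$ gives
$$\mathbb E|R|\le0.057\,\|v\|/\sqrt d.$$

Let $X=|\langle v,e\rangle|$. We have $\mathbb EX^2=\|v\|^2/d$ and $\mathbb EX^4\le3\|v\|^4/d^2$. Hölder's inequality gives $\mathbb EX\ge\|v\|/\sqrt{3d}$.

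Suppose $X>\max\{|R(e)|,\,0.05\|v\|/\sqrt d\}$. Then the true difference has the sign of $\langle v,e\rangle$ and size at least $1/(2000\sqrt d)$. If the constant in $M$ is large enough, the majority $s$ has this sign with probability at least $0.98$. Therefore
$$\mathbb E\big[s\langle v,e\rangle\big]\ge0.96\,\mathbb EX-2(0.05+0.057)\frac{\|v\|}{\sqrt d}\ge\frac{\|v\|}{3\sqrt d}.$$

Put $\bar u=u/(576\sqrt d)$. Then $\langle\mathbb E\bar u,v\rangle\ge\|v\|/3$ and $\mathbb E\|\bar u-\mathbb E\bar u\|^2\le1/576$. Also $\|\mathbb E\bar u\|\le1$, because $\mathbb E|\langle e,a\rangle|\le1/\sqrt d$ for every unit vector $a$. By Chebyshev's inequality, $\|\bar u-\mathbb E\bar u\|\le1/12$ with probability at least $3/4$. In that case $\langle u/\|u\|,v\rangle\ge3\|v\|/13$. Lemma 2 then gives a decrease of at least $\gamma(3/13-1/50)\|v\|\ge\gamma\|v\|/5$. ∎

Let $b=\mathbb E\phi(x,x')$. For a good proposal, Assumption 3 gives $b\ge b_0$. Call a verification *wrong* if it rejects when $b\ge b_0$ or accepts when $b\le b_0/4$. By Hoeffding's inequality, this has conditional probability at most $\nu$.

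**Part (a).** An ascent has $b<0$, so it is accepted with probability at most $\nu$. By Lemma 2, it raises $f$ by at most $2\gamma\max\{1,\|v\|\}$. If $\|v\|>1$, the expected decrease is at least
$$\tfrac34(1-\nu)\gamma\|v\|/5-2\nu\gamma\|v\|\ge\gamma/8.$$
Otherwise it is at least $-2\nu\gamma$. Sum over $K=\lceil1600T/\delta\rceil$ iterations and use Assumption 1:
$$\frac1K\sum_{k=1}^K\mathbb P\big(\|\nabla f(x^k)\|>1\big)\le\frac{800T}K+16\nu\le\delta.$$
The cost is $K(576dM+V)$.

**Part (b).** With probability at least $1-\delta/2$, none of the at most $AS$ verifications is wrong. Then every accepted step has $b>b_0/4$. By Assumptions 3 and 4, it lowers $f$ by more than $b_0\bar\sigma/(4\rho)$. So at most $A-1$ steps are accepted, and the run ends with $S$ consecutive rejections.

If the last point has $\|\nabla f\|>1$, then none of its $S$ proposals was good. By Lemma 5 and a union bound over the first $A$ visited points, this has probability at most $A4^{-S}\le\delta/2$. The cost is at most $AS(576dM+V)$, which gives the stated bound. ∎
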